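# A Short Proof of the Hammersley–Clifford Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

There are two natural ways of saying that a random pattern obeys local rules. A statistician asks that the state of each site, given all the others, should depend only on its neighbours. A physicist asks that the logarithm of the probability should be a sum of interactions among mutually neighbouring sites. For strictly positive distributions on a finite graph, with finitely many states at each site, the Hammersley–Clifford theorem says that these requirements coincide.

The theorem grew out of work on lattices by Averintsev (1970) and Spitzer (1971). Hammersley and Clifford obtained the general case in 1971 by means of an algebra of projectors, and their argument is recorded by Clifford (1990). Other proofs soon came from Grimmett (1973), Preston (1973), Sherman (1973) and Besag (1974). Grimmett's, by inclusion–exclusion, has become the standard one (Lauritzen 1996; Gill 2011). Ripley and Kelly (1977) and Kelly (1979) argued by induction, and more recent approaches are due to Sergeant-Perthuis (2019) and Borkar (n.d.).

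The simplest proofs known to me have two stages. Grimmett and Besag expand the log-probability over all sets of sites, and then show that the unwanted terms vanish. Ripley and Kelly fit interactions on the cliques, and then show that the fit is correct everywhere else.

The proof given here has one stage. We remove a site. The resulting change in the log-probability is a function of the same kind as the log-probability itself, defined on the neighbours of that site. Cliques divide in the same way: a clique either omits the site or is obtained by adjoining it to a clique, possibly empty, of its neighbours. One induction therefore produces the expansion together with the formula for its coefficients. No inversion formula is invoked, and no term is introduced which has to be cancelled later.

Section 2 proves both main theorems of Clifford (1990), under the same hypotheses and without quoting any other result. Section 3 compares the argument with its predecessors and identifies what is borrowed from them. It also shows that a few lines suffice if only a factorisation over cliques is wanted.

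## 2. Positive Markov Fields on a Finite Graph

### 2.1. Notation

We keep Clifford's terminology. Let $Z$ be the set of *sites* of a finite undirected graph without loops. Union and difference of sets are written $X+Y$ and $X-Y$, and a site is identified with its singleton. The set $\partial X$ consists of the sites outside $X$ which have a neighbour in $X$. A *clique* is a nonempty set of sites, any two of which are neighbours. We write $K(S)$ for the family consisting of the cliques contained in $S$ together with the empty set.

Each site has a finite set of colours, one of which is called black. A *colouring* $\chi$ chooses a colour at every site. Its restriction to $X$ is $\chi^X$, and $\chi_X$ is the colouring which is black on $X$ and agrees with $\chi$ elsewhere. Sites which are not black are *light*, and $L_\chi$ is the family of cliques all of whose sites are light under $\chi$.

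Let $P$ be a probability mass function on colourings which is *positive*, meaning that $P(\chi)>0$ for every $\chi$. Write $P(\chi^X)$ for the marginal probability of $\chi^X$. The Markov condition for $X\subseteq Z$ is

$$
M(X):\qquad \frac{P(\chi)}{P(\chi^{Z-X})}=\frac{P(\chi^{X+\partial X})}{P(\chi^{\partial X})}\quad\text{for all }\chi .
$$

We call $P$ *locally Markovian* if $M(z)$ holds for every site $z$, and *globally Markovian* if $M(X)$ holds for every $X\subseteq Z$. In this finite setting the results are as follows.

**Theorem 1.** *A positive $P$ is locally Markovian if and only if it is globally Markovian.*

**Theorem 2.** *A positive $P$ is Markovian if and only if there is a real function $Q$ of light colourings of cliques such that*

$$
P(\chi)=P(\chi_Z)\exp\Big(\sum_{Y\in L_\chi}Q(\chi^Y)\Big)\quad\text{for all }\chi. \tag{2.1}
$$

*No restriction is placed on $Q$. For a given Markovian $P$ it is unique, and*

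$$
Q(\chi^Y)=\sum_{X\subseteq Y}(-1)^{|X|}\log P(\chi_{(Z-Y)+X}),\qquad Y\in L_\chi. \tag{2.2}
$$

Both theorems will follow from a fact about functions of sets.

### 2.2. Local Set Functions

Let $f$ be a real function on the subsets of $Z$. Its *increment* at the site $z$ is the function

$$
f_z(A)=f(A+z)-f(A-z),\qquad A\subseteq Z.
$$

Writing out the four terms shows that $(f_z)_y=(f_y)_z$. We may therefore write $f_Y$ for the result of taking the increment once at each site of $Y$, with $f_\emptyset=f$. Each site of $Y$ is either inserted with a plus sign or removed with a minus sign, so in full

$$
f_Y(\emptyset)=\sum_{X\subseteq Y}(-1)^{|X|}f(Y-X). \tag{2.3}
$$

Call $f$ *local* if, for every site $z$, the increment $f_z(A)$ depends only on $A\cap\partial z$.

**Lemma.** *If $f$ is local, then for every $S\subseteq Z$*

$$
f(S)=\sum_{Y\in K(S)}f_Y(\emptyset).
$$

*Proof:* Each $f_z$ is again local, because $(f_z)_y(A)=f_y(A+z)-f_y(A-z)$ depends only on $A\cap\partial y$. We use induction on $|S|$, for all local functions at once. The case $S=\emptyset$ is trivial. Otherwise choose $z\in S$. Since $f_z(S)=f_z(S\cap\partial z)$,

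$$
f(S)=f(S-z)+f_z(S\cap\partial z). \tag{2.4}
$$

Both sets on the right are smaller than $S$, so the inductive hypothesis gives

$$
f(S)=\sum_{Y\in K(S-z)}f_Y(\emptyset)+\sum_{Y\in K(S\cap\partial z)}f_{Y+z}(\emptyset).
$$

The first sum lists the members of $K(S)$ which omit $z$. The second lists, in the form $Y+z$, those which contain it. ∎

### 2.3. Proofs of Theorems 1 and 2

(i) *The local property implies (2.1), with $Q$ given by (2.2).* Any colouring $\psi$ agrees with $\psi_z$ away from $z$. Dividing $M(z)$ at $\psi$ by $M(z)$ at $\psi_z$ therefore gives

$$
\frac{P(\psi)}{P(\psi_z)}=\frac{P(\psi^{z+\partial z})}{P\big((\psi_z)^{z+\partial z}\big)},
$$

which depends only on the colours of $\psi$ on $z+\partial z$. Now fix $\chi$ and put

$$
f(A)=\log P(\chi_{Z-A}). \tag{2.5}
$$

The increment $f_z(A)$ is the logarithm of the ratio above for $\psi=\chi_{Z-(A+z)}$, whose colours on $z+\partial z$ are determined by $A\cap\partial z$. Hence $f$ is local.

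Apply the lemma with $S$ the set of light sites of $\chi$. Then $f(S)=\log P(\chi)$, the empty set contributes $\log P(\chi_Z)$, and the other members of $K(S)$ make up $L_\chi$. By (2.3), the term $f_Y(\emptyset)$ is the right-hand side of (2.2). It is a function of $\chi^Y$ alone, since every colouring occurring there is black outside $Y$. This proves (2.1).

(ii) *The form (2.1), with any $Q$, implies the global property.* Fix $X$, and let $u,v,w$ be the restrictions of $\chi$ to $X$, to $\partial X$ and to the remaining sites. The factor contributed by a clique $Y$, taken to be 1 if $Y\notin L_\chi$, depends only on $\chi^Y$. A clique which meets $X$ lies in $X+\partial X$, and every other clique lies in $Z-X$. Thus $P(\chi)=g(u,v)h(v,w)$ for positive functions $g$ and $h$. Put $\bar g(v)=\sum_u g(u,v)$ and $\bar h(v)=\sum_w h(v,w)$. The two sides of $M(X)$ are then $gh/(\bar g h)$ and $g\bar h/(\bar g\bar h)$, which are equal.

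The global property includes the local one, so (i) and (ii) prove Theorem 1 and the equivalence in Theorem 2.

(iii) *The function $Q$ is unique.* For $Y\in L_\chi$, equation (2.1) at the colouring $\chi_{Z-Y}$ determines $Q(\chi^Y)$ from $P$ and the values of $Q$ on smaller cliques. The function found in (i) is therefore the only one. ∎

## 3. Relation to Earlier Proofs

### 3.1. Inclusion–Exclusion

On a complete graph every positive distribution is Markovian. With two colours at each site, Theorem 2 then amounts to the Möbius inversion formula

$$
f(S)=\sum_{Y\subseteq S}\ \sum_{X\subseteq Y}(-1)^{|X|}f(Y-X) \tag{3.1}
$$

for an arbitrary set function $f$. Any proof of the full theorem must therefore either quote (3.1) or yield it as a special case.

The standard proof takes (3.1) as its first stage. In the second it considers a set $Y$ which is not a clique, selects two non-neighbours in $Y$, arranges the inner sum in groups of four, and shows that each group vanishes. Gill (2011) gives a compact account, in which (3.1) is left to the reader. Besag (1974) has the same two stages, with a general expansion in the site variables in place of (3.1).

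On a complete graph, the proof of our lemma is just the ordinary inductive proof of (3.1), based on $f(S)=f(S-z)+f_z(S-z)$. To treat every graph, we replace the last $S-z$ by $S\cap\partial z$ and observe, in one sentence, that increments stay local. The hard direction of the theorem thus costs one sentence more than the inversion formula from which the standard proof starts. The recursion ends with exactly one term for each member of $K(S)$, and no coefficient is formed for any other set. This is the sense in which I claim the proof to be simpler. The standard proof is itself short, so the saving in length is necessarily modest.

### 3.2. Other Arguments and Sources

The closest inductive proof that I know is that of Ripley and Kelly (1977), given for graphs by Kelly (1979, Chapter 9). They define the interactions by a recursion on cliques. They then verify the resulting product by a separate induction, which distinguishes cliques from other sets and removes two non-neighbours from each of the latter. Formula (2.2) would require a further inversion. In Section 2 the construction, the verification and the formula come from one induction with no division into cases, because the inductive hypothesis is applied to the increment $f_z$ as well as to $f$.

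Sergeant-Perthuis (2019) first proves a general intersection theorem for spaces of factorisable functions. Borkar (n.d.), of whose note I have seen only the opening, starts from a characterisation of the changes of measure which preserve conditional independence. Neither preliminary is needed here. Onural (2016) also proposes a simpler proof, but the exponential form derived there allows interactions on arbitrary sets of sites, so it does not give Theorem 2.

The ingredients of Section 2 are all old. The reference colour and the formula (2.2) are Hammersley and Clifford's, and the function (2.5) appears in the standard proof. The passage from $M(z)$ to a ratio of probabilities is the usual one, as are steps (ii) and (iii). Changing one site at a time goes back to Brook (1964). Clifford (1990) mentions, without details, that the theorem can be derived from Brook's factorisation, and the present proof may be regarded as one way of doing so. Splitting a set function into a restriction and an increment is standard for pseudo-Boolean functions (Boros and Hammer 2002), and the matching division of cliques underlies the algorithm of Bron and Kerbosch (1973). What I have not found elsewhere is the proof of the theorem by running these two recursions together.

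### 3.3. Factorisation Alone

Many texts state the hard direction only in the weaker form that $P$ is a product of functions of the colours on cliques. For that purpose (2.4) is enough by itself, and neither the lemma nor repeated increments are needed.

**Theorem 3.** *For each finite graph there are integers $n_Y$, $Y\in K(Z)$, such that every positive, locally Markovian $P$ satisfies*

$$
P(\chi)=\prod_{Y\in K(Z)}P(\chi_{Z-Y})^{\,n_Y}\quad\text{for all }\chi .
$$

*Proof:* Let $f$ be the local function (2.5). If $S\notin K(Z)$, choose $z\in S$ which is not a neighbour of some other site of $S$, and put $N=S\cap\partial z$. Then (2.4) reads

$$
f(S)=f(S-z)+f(N+z)-f(N),
$$

and all three sets on the right are smaller than $S$. Starting from $f(Z)=\log P(\chi)$, substitute repeatedly until only members of $K(Z)$ remain, and exponentiate. The substitutions depend only on the graph. ∎

The factor indexed by $Y$ depends only on $\chi^Y$, so step (ii) applies to this product and gives Theorem 1 again. The reduction is akin to the one by which Ripley and Kelly verify their product. Here it generates the product, so that no interactions have to be defined beforehand.

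## References

Averintsev, M. B. (1970). On a method of describing discrete parameter random fields. *Problemy Peredachi Informatsii* **6**, 100–108.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B* **36**, 192–236.

Borkar, V. S. (n.d.). A simple proof of the Hammersley–Clifford theorem. *Applicationes Mathematicae*, Online First version.

Boros, E. and Hammer, P. L. (2002). Pseudo-Boolean optimization. *Discrete Applied Mathematics* **123**, 155–225.

Bron, C. and Kerbosch, J. (1973). Algorithm 457: finding all cliques of an undirected graph. *Communications of the ACM* **16**, 575–577.

Brook, D. (1964). On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika* **51**, 481–483.

Clifford, P. (1990). Markov random fields in statistics. In *Disorder in Physical Systems* (ed. G. R. Grimmett and D. J. A. Welsh), 19–32. Oxford University Press.

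Gill, R. D. (2011). The Hammersley–Clifford theorem. Lecture note, University of Leiden.

Grimmett, G. R. (1973). A theorem about random fields. *Bulletin of the London Mathematical Society* **5**, 81–84.

Hammersley, J. M. and Clifford, P. (1971). Markov fields on finite graphs and lattices. Unpublished manuscript.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. Wiley.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Onural, L. (2016). Gibbs random fields and Markov random fields with constraints. arXiv:1603.01481.

Preston, C. J. (1973). Generalized Gibbs states and Markov random fields. *Advances in Applied Probability* **5**, 242–261.

Ripley, B. D. and Kelly, F. P. (1977). Markov point processes. *Journal of the London Mathematical Society* (2) **15**, 188–192.

Sergeant-Perthuis, G. (2019). Bayesian/Graphoid intersection property for factorisation models. arXiv:1903.06026.

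Sherman, S. (1973). Markov random fields and Gibbs random fields. *Israel Journal of Mathematics* **14**, 92–103.

Spitzer, F. (1971). Markov random fields and Gibbs ensembles. *American Mathematical Monthly* **78**, 142–154.
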